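# Second-Order Conic and Gradient Cuts for the Exponential Cone: Tight Round Complexity of the Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating the exponential cone to accuracy $\epsilon$ in its original space takes on the order of $1/\sqrt\epsilon$ gradient inequalities. Nevertheless, generating these inequalities iteratively works well for mixed-integer exponential conic programs (MIECPs). This paper determines how many rounds that procedure needs. With $m$ cones and $t$ integer variables, cutting every violated cone matches the guarantee of an $\epsilon$-accurate outer approximation after $\Theta(2^tm\log(1/\epsilon))$ rounds in the worst case. In particular, on continuous problems the unregularized cutting plane method takes polynomially many rounds, with no constraint qualification or condition number. Cutting only the most violated cone can take exponentially many. We also turn the scaling method of Ye and Xie into a valid cut, given by one second-order conic constraint. It lowers the count to $\Theta(2^tm\log\log(1/\epsilon))$. For a simple variant, the worst case over all $m$ is $\Theta(2^t\log(1/\epsilon))$ with conic cuts and $\Theta(2^t/\sqrt\epsilon)$ with gradient cuts.

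## 1 Introduction

Ye and Xie [1] solve MIECPs through second-order conic (SOC) and polyhedral approximations of the exponential cone. Two of their most successful methods adapt to the instance. One rescales a very small SOC approximation around an approximate solution. The other generates gradient inequalities iteratively. The second is surprising, because it draws on the approximation whose size grows fastest with $1/\epsilon$. The authors suggest the strength of mixed-integer linear solvers as an explanation.

The size bounds in [1] concern approximations fixed before the solve. We ask how many rounds the iterative method needs to match such an approximation, and what is gained if the scaling method supplies the cuts.

### 1.1 Setting

Let $P\subset\mathbb R^n$ be compact and convex, and let $X=P\cap(\mathbb Z^t\times\mathbb R^{n-t})$. Let $y_1,\dots,y_m:\mathbb R^n\to\mathbb R^3$ be affine maps. As in [1], the coordinates $y_{i1},y_{i2}$ lie in $[1/M,M]$, and we include these bounds in $P$. The *position* and the *violation* of cone $i$ at $x$ are
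$$u_i=\log(y_{i1}/y_{i2})\in[-2\log M,2\log M],\qquad \nu_i=y_{i3}/y_{i2}-u_i .$$
The parametric cone $K_{\exp}(\alpha)$ of [1] consists of the points with violation at most $\alpha$. Put
$$\mathrm{OPT}(\alpha)=\min\{c^\top x:\ x\in X,\ \nu_i\le\alpha,\ \forall i\in[m]\},$$
with value $+\infty$ in case of infeasibility. The MIECP is the case $\alpha=0$.

For a point $y\in\mathbb R^3$, the *gradient cut* with center $\tau$ is
$$\ell_\tau(y):=y_3-e^{-\tau}y_1-(\tau-1)y_2\le0, \tag{1}$$
and the *SOC cut* with center $\tau$ is
$$\frac{y_3}{y_2}\le\tau+\psi\Big(e^{-\tau}\frac{y_1}{y_2}\Big),\qquad \psi(r)=\frac{(r-1)(r+5)}{4r+2}. \tag{2}$$

Fix one type of cut. A *round* solves the master problem, which minimizes $c^\top x$ over $X$ subject to all cuts so far, with arbitrary tie-breaking. It then adds cuts by one of two rules.

- The **basic method** adds the cut with center $u_i$ to every cone with $\nu_i>0$. With gradient cuts, this applies the separation step of [1, Section 5] to each violated cone.
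- The **full method** adds this cut to every cone, violated or not. It also starts each cone with *initial cuts*, centered at the multiples of $\log2$ in $[-2\log M-1,2\log M+1]$.

An outer approximation between $K_{\exp}(0)$ and $K_{\exp}(\epsilon)$ guarantees a value in $[\mathrm{OPT}(\epsilon),\mathrm{OPT}(0)]$. We therefore call a round *deficient* if its master value is below $\mathrm{OPT}(\epsilon)$, and write $R(\epsilon)$ for the number of deficient rounds. Master values never decrease, so these rounds come first.

### 1.2 Relevant Literature

The cutting plane method is due to Kelley [2] and to Cheney and Goldstein [3], and it was extended to integer variables in [4]. In general it can need exponentially many rounds in the dimension [5, Section 3.3.2]. Rates depending on conditioning are known under strong convexity [6], but Dadush et al. [7] point out the lack of general quantitative guarantees. Better bounds are known for different algorithms, such as modified master problems [8], proximity scaling for separable objectives [9], and centerpoint methods [10].

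Treating separable terms or primitive cones individually is known to strengthen outer approximations [11–13]. We know of no polynomial bound on the resulting number of rounds. In our setting, a spacing argument gives $R(\epsilon)=O(m/\sqrt\epsilon)$ for fixed $M$.

The quadrature approach to SOC approximation comes from Fawzi, Saunderson and Parrilo [14]. They and [1] obtain $O(\sqrt{\log(1/\epsilon)})$ constraints per cone. The inequality $\log r\le\psi(r)$ is a known Padé bound [15], and Gauss–Radau bounds for the logarithm are used in [16]. Repeated recentering appears in the successive approximation method of CVX, described in [14]. Dimension-free linear rates are known for Newton-type methods on continuous objectives with stable Hessians [17].

Our proofs borrow three ideas.

- For fixed integer variables, one cut per cone certifies a bound [13]. By Doignon's theorem [18], $2^t$ such certificates suffice overall, as in the optimality conditions of [19].
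- We compare the run with cuts that it does not know. This is in the spirit of online hitting sets for intervals [20] and of the analysis of the chord algorithm [21].
- Section 6 uses Radzik's product argument for Newton's method [22].

### 1.3 Summary of Contributions

(i) We bound the number of rounds for both types of cuts (Theorem 1), and obtain a stopping rule and a nearly feasible solution (Theorem 2).

(ii) We give bounds for the full method that are independent of $m$ and $n$ (Theorem 3).

(iii) We prove matching lower bounds, with unique master solutions (Theorem 4 and Corollary 2).

(iv) We show that cutting only the most violated cone is exponentially slower (Theorem 5).

(v) We extend the bound for gradient cuts to other univariate concave functions (Theorem 6).

**Table 1.** Worst-case $R(\epsilon)$ for fixed $M\ge3$. The constants do not depend on $m$, $n$ or $t$.

| | Gradient cuts | SOC cuts |
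|---|---|---|
| Either method, $m\ge2$, $\epsilon\le\epsilon_0(m,t)$ | $\Theta(2^tm\log(1/\epsilon))$ | $\Theta(2^tm\log\log(1/\epsilon))$ |
| Full method, unrestricted $m$, small $\epsilon$ | $\Theta(2^t/\sqrt\epsilon)$ | $\Theta(2^t\log(1/\epsilon))$ |

**Notation.** We write $[m]=\{1,\dots,m\}$. Logarithms without a base are natural, and $0<\epsilon\le1/2$ throughout. The cone index is dropped when only one cone is discussed.

**Organization.** Section 2 analyzes the cuts. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Section 6 treats other functions, and Section 7 concludes.

## 2 Cuts Using the Scaled Generating Function

In this section, we show that (2) is a valid SOC constraint and estimate the errors of both cuts. The scaling method [1, Example 3] starts from
$$\log r=\int_{-1}^1\frac{r-1}{2+(\theta+1)(r-1)}\,d\theta ,$$
where $r$ is the argument divided by an approximate solution. Gaussian quadrature does not give an outer approximation, but placing a node at $-1$ does. The node $-1$ with weight $2$ gives $r-1$, which leads to (1). The nodes $-1,1/3$ with weights $1/2,3/2$ give $\psi(r)$.

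Define $h(s)=e^s-1-s$ and $H(s)=\psi(e^s)-s$. Substitution gives
$$\ell_\tau(y)=y_2\,[\nu-h(u-\tau)]. \tag{3}$$
Thus (1) reads $\nu\le h(u-\tau)$, and (2) reads $\nu\le H(u-\tau)$.

**Lemma 1.** *Cut (2) is one rotated SOC constraint in the original variables. The functions $h$ and $H$ vanish at $0$, increase strictly with $|s|$ on each side of $0$, and satisfy $H\le h$. In particular, both cuts are valid. Moreover,*
$$\frac{s^2}{3}\le h(s)\le\frac{3s^2}{4},\quad H(s)\le\frac{3s^4}{16}\quad(|s|\le1),\qquad H(s)\ge\frac{s^4}{100}\quad(|s|\le\tfrac14).$$

*Proof.* We have $\psi(r)=\frac r4+\frac78-\frac{27}{8(2r+1)}$. With $p=2e^{-\tau}y_1+y_2>0$, cut (2) therefore becomes
$$27y_2^2\le p\,\big(p+(6+8\tau)y_2-8y_3\big).$$

The ratio $h(s)/s^2=\int_0^1(1-\theta)e^{\theta s}d\theta$ increases from $1/e$ to $e-2$ on $[-1,1]$, which gives the bounds on $h$. Next,
$$h'(s)=e^s-1,\qquad H'(s)=\Big(\frac{e^s-1}{2e^s+1}\Big)^2h'(s).$$
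This proves monotonicity. The squared factor is at most $\tanh^2(s/2)\le\min\{1,s^2/4\}$, so $H(s)\le\min\{1,s^2/4\}\,h(s)$.

For $|s|\le1/4$ we have $|e^s-1|\ge7|s|/8$ and $2e^s+1\le4$. Hence $|H'(s)|\ge|s|^3/25$, and integration gives the last bound. ∎

## 3 Upper Bounds Using Small Certificates

In this section, we show that a few gradient cuts exclude all deficient solutions. The method may never generate these cuts, but it can violate each of them only a few times.

### 3.1 Small Certificates

The function $g(y)=y_2\nu=y_3-y_2\log(y_1/y_2)$ is convex and differentiable. Its linearization at a point with position $\tau$ is $\ell_\tau$.

We use Doignon's theorem [18]: if finitely many convex subsets of $\mathbb R^t$ have no common integer point, then some $2^t$ or fewer of them have none.

**Lemma 2.** *Let $Q\subseteq P$ be compact and convex, let $W\subset\mathbb R^m_+$ be a polytope, let $a$ be an affine function, and let $\alpha\in\mathbb R$. Suppose that*
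$$a(x)+\max_{w\in W}\sum_i w_iy_{i2}(\nu_i-\alpha)>0,\qquad\forall x\in Q\cap X .$$
*Then there are at most $2^t$ pairs $(w,\tau)\in W\times[-2\log M,2\log M]^m$ such that every $x\in Q\cap X$ satisfies, for at least one pair,*
$$a(x)+\sum_i w_iy_{i2}\,[\nu_i-h(u_i-\tau_i)-\alpha]>0. \tag{4}$$

*Proof.* We may assume $Q\cap X\ne\emptyset$. Let $\pi$ be the projection onto the first $t$ coordinates. Fix one of the finitely many $z\in\pi(Q)\cap\mathbb Z^t$, and put $Q_z=Q\cap\pi^{-1}(z)$.

By the minimax theorem, some $w\in W$ makes the convex function $a+\sum_iw_i(g(y_i)-\alpha y_{i2})$ positive on all of $Q_z$. Let $A_z$ be its linearization at a minimizer over $Q_z$. First-order optimality gives $A_z>0$ on $Q_z$. By (3), $A_z$ is the left side of (4), with $\tau$ equal to the vector of positions at the minimizer.

The convex set $Z_z=\pi(\{x\in Q:A_z(x)\le0\})$ lies in $\pi(Q)$ and misses $z$. So the sets $Z_z$ have no common integer point, and by Doignon's theorem a subfamily of at most $2^t$ has none. If $x\in Q\cap X$ had $A_z(x)\le0$ throughout this subfamily, then $\pi(x)$ would be such a point. ∎

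### 3.2 Counting the Rounds

For $0<\eta\le1/2$, define
$$B(\eta)=\begin{cases}2\log_2(1/\eta)&\text{for gradient cuts},\\ 2+2\log_2\log_2(1/\eta)&\text{for SOC cuts}.\end{cases}$$
A round is *$\eta$-charged* to $(i,\tau)\in[m]\times\mathbb R$ if its solution satisfies
$$\nu_i>\tfrac12h(u_i-\tau)+\eta .$$
Cone $i$ is violated in such a round, so it receives a cut.

**Lemma 3.** *Fix any $N$ pairs $(i,\tau)$. In either method, at most $m(1+20\log M)+NB(\eta)$ rounds are $\eta$-charged to one or more of them.*

*Proof.* First consider two rounds in which the same cone has violation above $1/24$. Let $u'$ be the earlier position and $u$ the later one. The cut at $u'$ gives $1/24<h(u-u')$, so $|u-u'|>1/5$. Positions range over an interval of length $4\log M$. Hence each cone has at most $1+20\log M$ such rounds.

Now fix $(i,\tau)$ and consider the rounds charged to it with $\nu_i\le1/24$. They satisfy $h(u_i-\tau)<1/12$, so $d=|u_i-\tau|<1/2$. It suffices to show that the number $k$ of these rounds with $u_i\ge\tau$ is at most $B(\eta)/2$. The same argument applies to $u_i\le\tau$. We may assume $k\ge2$. Take two of these rounds, with distances $d'$ (earlier) and $d$ (later).

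*Case 1: gradient cuts.* The earlier cut and Lemma 1 give
$$d^2/6+\eta<\tfrac34(d-d')^2 .$$
Hence $|d-d'|>(\sqrt2-1)d$, so the larger of $d^2,d'^2$ exceeds twice the smaller. The larger one also exceeds $\eta$. Sorting the $k$ distances gives $2^{k-2}\eta<1/4$, that is, $k<\log_2(1/\eta)$.

*Case 2: SOC cuts.* Now
$$d^2/6+\eta<\tfrac3{16}\max\{d,d'\}^4 .$$
Since $d<1/2$, the maximum cannot be $d$. Let $a_j$ be the value of $9d^2/8$ in the $j$th of these rounds, in chronological order. We obtain $a_1<1/2$, and $a_{j+1}<a_j^2$ and $\eta<a_j^2$ for $j<k$. Therefore $\eta<2^{-2^{k-1}}$, that is, $k<1+\log_2\log_2(1/\eta)$. ∎

**Theorem 1.** *For either method and either type of cut,*
$$R(\epsilon)\le m(1+20\log M)+2^tm\,B(\epsilon).$$

*Proof.* Take any finite set of deficient rounds, and let $\gamma<\mathrm{OPT}(\epsilon)$ be their largest master value. Put $Q=\{x\in P:c^\top x\le\gamma\}$. Every point of $Q\cap X$ has some $\nu_i>\epsilon$. So Lemma 2 applies with $a=0$, $\alpha=\epsilon$, and $W$ the standard simplex.

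In each chosen round, some summand of (4) is positive. The round is therefore $\epsilon$-charged to one of at most $2^tm$ pairs $(i,\tau_i)$. Lemma 3 completes the proof. ∎

We make two remarks.

(i) There is also an instance-wise guarantee, which is more informative when $t$ is large. Suppose that some $N$ gradient cuts, each relaxed to $\ell_\tau(y_i)\le\epsilon y_{i2}$, imply $c^\top x\ge\gamma$ on $X$. By Lemma 3, at most $m(1+20\log M)+NB(\epsilon)$ rounds have value below $\gamma$. Up to the first term, the method is thus within a factor $B(\epsilon)$ of the smallest such certificate.

(ii) Optimality of the master solutions was not used. The same bound holds for the number of integer candidates with value below $\mathrm{OPT}(\epsilon)$ that branch and cut separates, provided all cuts are enforced globally.

### 3.3 Stopping and Recovering a Solution

Theorem 1 concerns the master value. To control the solution as well, we put a price on each cone. Let $0<\mu\le1\le\Lambda$ and $\varphi(s)=\max\{\mu s,\Lambda s\}$. Let $G\ge1$ bound all $|g(y_i)|$ on $P$, and assume $X\neq\emptyset$. Minimizing
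$$F(x)=c^\top x+\sum_i\varphi(g(y_i))$$
over $X$ is equivalent to the following MIECP, whose objective is piecewise linear:
$$\min\Big\{c^\top x+\sum_i\varphi(s_i):\ x\in X,\ |s_i|\le G,\ (y_{i1},y_{i2},y_{i3}-s_i)\in K_{\exp}(0),\ \forall i\Big\}. \tag{5}$$
The covering MIECP of [1] has this form with $\mu=\Lambda=1$.

**Theorem 2.** *Let $\eta=\epsilon\mu/(3mM\Lambda^2)$, and apply either method to (5). Within $1+m(1+20\log M)+2^tmB(\eta)$ rounds, it finds a solution $x$ with master value $L$ such that $F(x)-L\le\epsilon$.*

*Proof.* Let $F^*=\min_XF$. Apply Lemma 2 with $Q=P$, $W=[\mu,\Lambda]^m$, $\alpha=0$ and $a(x)=c^\top x-F^*+mM\Lambda\eta$. The cones in (5) have positions $u_i$ and violations $\tilde\nu_i=\nu_i-s_i/y_{i2}$.

By Lemma 3, one of the stated rounds is not $\eta$-charged to any $(i,\tau_i)$ supplied by Lemma 2. For this round, take a pair $(w,\tau)$ satisfying (4), and write $h_i=h(u_i-\tau_i)$. Since $c^\top x+\sum_iw_is_i\le L\le F^*$, inequality (4) gives
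$$mM\Lambda\eta+\sum_iw_iy_{i2}(\tilde\nu_i-h_i)>0 .$$
From $\tilde\nu_i\le h_i/2+\eta$ and $h_i\ge0$ we get $\tilde\nu_i-h_i\le2\eta-|\tilde\nu_i|$. Thus $\mu\sum_iy_{i2}|\tilde\nu_i|<3mM\Lambda\eta$. Finally,
$$F(x)-L\le\Lambda\sum_i|g(y_i)-s_i|=\Lambda\sum_iy_{i2}|\tilde\nu_i|<\epsilon .\qquad∎$$

**Corollary 1.** *Suppose that the original MIECP is feasible and that $c^\top x$ varies by at most $\Delta$ on $P$. Take $\mu=\epsilon/(mG)$ and $\Lambda=M(\Delta+1)/\epsilon$. Then the solution in Theorem 2 satisfies $c^\top x\le\mathrm{OPT}(0)+2\epsilon$ and $\nu_i\le\epsilon$ for all $i$.*

*Proof.* We have $F(x)\le F^*+\epsilon\le\mathrm{OPT}(0)+\epsilon$, and each $\varphi(g(y_i))$ is at least $-\epsilon/m$. Hence $c^\top x+\Lambda\max\{0,g(y_i)\}\le\mathrm{OPT}(0)+2\epsilon$ for every $i$. This gives the first claim. It also gives $g(y_i)\le(\Delta+1)/\Lambda=\epsilon/M$, which implies the second. ∎

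With gradient cuts, Corollary 1 uses $O\big(2^tm\log(mMG(\Delta+1)/\epsilon)\big)$ rounds.

## 4 Upper Bounds Independent of the Number of Cones

The proof of Theorem 1 records progress in one cone per round. In this section, we use all the summands of (4) at once. Let
$$b_i=\min_Py_{i2},\qquad \kappa=\max_i\max_P\,y_{i2}/b_i\le M^2 .$$
The packing, logistic regression and geometric programming models in [1] all have $\kappa=1$.

**Theorem 3.** *The full method satisfies $R(\epsilon)\le2^t\kappa\log_5(1/\epsilon)$ with SOC cuts, and $R(\epsilon)\le58\cdot2^t\kappa/\sqrt\epsilon$ with gradient cuts.*

*Proof.* Take the pairs from the proof of Theorem 1. Fix one pair $(w,\tau)$ and count the rounds that satisfy (4) for it. A prime denotes a value after the cuts of the round have been added.

For each cone we will find a nonincreasing quantity $p_i\in[0,1/8]$ such that
$$\nu_i-h(u_i-\tau_i)\le A(p_i-p_i')-\chi(p_i'), \tag{6}$$
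where $A>0$ is a constant and $\chi$ is nonnegative and convex. Put $\Phi=\sum_iw_ib_ip_i/\sum_iw_ib_i$. Combining (4), (6), the bounds $b_i\le y_{i2}\le\kappa b_i$, and Jensen's inequality gives
$$\epsilon+\chi(\Phi')<\kappa A(\Phi-\Phi') \tag{7}$$
in every counted round. Below we drop the index $i$ and write $\xi=u-\tau$.

*Case 1: SOC cuts.* Let $p=d^2$, where $d$ is the distance from $\tau$ to the nearest center. Let $\rho$ be the distance from $u$ to the nearest center, and let $\bar\xi=\min\{|\xi|,1\}$. The initial cuts ensure $d^2,\rho^2<1/8$. Also $\rho\le d+\bar\xi$ and $d'\le\bar\xi$. By Lemma 1,
$$\nu\le\frac{3\rho^4}{16}\le\frac{\rho^2}{40}\le\frac{d^2+\bar\xi^2}{20},\qquad h(\xi)\ge\frac{\bar\xi^2}3 .$$
So (6) holds with $A=1/20$ and $\chi(p)=p/5$. Then (7) becomes
$$\Phi+5\epsilon>(1+4/\kappa)(\Phi'+5\epsilon)\ge5^{1/\kappa}(\Phi'+5\epsilon).$$
Since $(1/8+5\epsilon)/(5\epsilon)\le1/\epsilon$, at most $\kappa\log_5(1/\epsilon)$ rounds are counted.

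*Case 2: gradient cuts.* Let $\tau-d_-$ and $\tau+d_+$ be the nearest centers weakly to the left and right of $\tau$. Then $d_-+d_+\le\log2$, and we put $p=d_-d_+$. We prove (6) with $A=7$ and $\chi(p)=p^2/7$.

We use only the convexity of $h$, Lemma 1, and $|h'(s)|\le2|s|$ on $[-1,1]$. These properties are preserved by reflection, so we may assume $\xi\ge0$.

If $\xi\ge d_+$, then $p'=p\le d_+$, and convexity gives
$$\nu-h(\xi)\le h(\xi-d_+)-h(\xi)\le-h(d_+)\le-p'^2/3 .$$

Otherwise put $\sigma=d_+-\xi>0$. Then $p-p'=d_-\sigma$ and $p'\le\min\{d_-,\xi\}$. The right cut gives $\nu-h(\xi)\le\frac34\sigma^2-\frac13\xi^2$. This implies (6) when $\sigma\le d_-$ or $\sigma\le\xi/2$. In the remaining case, the left cut gives
$$\nu-h(\xi)\le h(\xi+d_-)-h(\xi)\le2d_-(\xi+d_-)\le6d_-\sigma\le7d_-\sigma-d_-^2,$$
and (6) holds again.

By (7), a counted round with $\Phi'\ge\sqrt\epsilon$ increases $1/\Phi$ by at least $1/(49\kappa+\Phi')\ge1/(50\kappa)$. So there are at most $50\kappa/\sqrt\epsilon$ such rounds. Every counted round decreases $\Phi$ by at least $\epsilon/(7\kappa)$, so at most $7\kappa/\sqrt\epsilon$ of them start with $\Phi<\sqrt\epsilon$. At most one other round is counted. ∎

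## 5 Lower Bounds for Gradient and SOC Cuts

This section shows that all four entries of Table 1 are attained. Every instance has a polytope $P$, $M=3$, and $y_{i2}\equiv1$. We write $q(u,\nu)=(e^u,1,u+\nu)$ for the point with position $u$ and violation $\nu$.

### 5.1 Prescribing the Master Solutions

One additional cone, used as a clock, can force the method through a prescribed list of points.

**Lemma 4.** *Fix a type of cut. For $k\in[K]$, let $z^k\in\{0,1\}^t$ be a label, and let $p^k=(p^k_1,\dots,p^k_{m-1})$ consist of points $q(u,\nu)$ with $u\in[0,1]$. Suppose that:*

*(a) each $p_i^k$ satisfies the initial cuts and the cuts centered at the positions of $p_i^1,\dots,p_i^{k-1}$;*

*(b) no convex combination of tuples with a common label has all its components in $K_{\exp}(\epsilon)$.*

*Then some feasible MIECP with $m$ cones and $t$ binary variables has $R(\epsilon)\ge K$ under both methods. Its first $K$ master problems have unique optimal solutions.*

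*Proof.* The clock is the segment $\{(e^{1/4}r,1,r-\frac34):1\le r\le r_1\}$. Its violation $r-1-\log r$ is positive for $r>1$. The endpoint $r=1$ strictly satisfies every cut not centered at $1/4$. Choose $r_1\in(1,2]$ so that the whole segment satisfies the initial cuts.

Given $r_k>1$, the cut generated at $r=r_k$ is convex, fails at $r_k$, and holds strictly at $1$. On the segment it is therefore equivalent to $r\le r_{k+1}$, for some $r_{k+1}\in(1,r_k)$.

Put $r_0=1$, $z^0=0$ and $p_i^0=q(0,0)$. The variables of the MIECP are a probability vector $(\lambda_0,\dots,\lambda_K)$ and the integer vector $z=\sum_k\lambda_kz^k$. Cone $i<m$ has argument $\sum_k\lambda_kp_i^k$. Cone $m$ is the clock, with $r=\sum_k\lambda_kr_k$. The objective is
$$C\lambda_0+\sum_{k\ge1}\lambda_k/r_k .$$

The point $\lambda_0=1$ is feasible. An integral $z$ is a vertex of the cube, so it forces $\lambda$ to be supported on one label. By (b) and compactness, there is $\theta\in(0,1]$ such that $\lambda_0\ge\theta$ whenever $z$ is integral and all violations are at most $\epsilon$. Taking $C=1/\theta$ gives $\mathrm{OPT}(\epsilon)\ge1$.

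Suppose that each round $j<k$ returned $\lambda_j=1$. Then round $k$ includes the constraint $r\le r_k$. By Jensen's inequality, its objective is at least $\sum_{j\ge0}\lambda_j/r_j\ge1/r\ge1/r_k$. Equality holds only at $\lambda_k=1$, and this point is feasible by (a). Its value is below $1$, so the round is deficient. ∎

The clock only breaks ties. Without it, and with objective $C\lambda_0$, the same points are still optimal vertices.

### 5.2 Matching the Upper Bounds

**Theorem 4.** *Let $m\ge2$ and $t\ge0$. There are feasible MIECPs on which both methods have at least $2^t(m-1)S$ deficient rounds, each with a unique master solution, where*
$$S=\Big\lfloor\log_4\frac1{2^{t+3}m\sqrt\epsilon}\Big\rfloor\ \text{ for gradient cuts},\qquad S=\Big\lfloor\log_2\frac{\log_2(1/\epsilon)}{2m(t+8)}\Big\rfloor\ \text{ for SOC cuts}.$$

*Proof.* Assume $S\ge1$, and let $\gamma=2^{-t-2}$. We build a list for Lemma 4 from $2^t$ consecutive blocks with distinct labels. Block $j$ has *target* $\tau=j\gamma\le1/4$ and uses positions in $[0,\tau+\gamma/4]$. Hence every initial center, and every center from an earlier block, is at most $\tau-3\gamma/4$ or at least $\tau+\gamma$.

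Each tuple has one *active* cone. The other cones have violation zero and satisfy all cuts, so (a) needs checking only for the active cone. For (b), note that $\ell_\tau\le\epsilon$ at points of $K_{\exp}(\epsilon)$ with $y_2=1$.

*Case 1: gradient cuts.* For $s=1,\dots,S$, put $\beta=\gamma4^{-s}$ and activate cones $1,\dots,m-1$ in turn. Place the active cone at $q(\tau+\beta,\,h(\beta+\beta/m))$ and the others at $q(\tau-\beta/m,0)$.

Every earlier center of the active cone is at most $\tau-\beta/m$ or at least $\tau+4\beta$. Cuts of the first kind hold by monotonicity of $h$. Cuts of the second kind hold because $h(-3\beta)\ge3\beta^2\ge h(\beta+\beta/m)$. This proves (a).

The choice of $S$ gives $\beta\ge2m\sqrt\epsilon$. So every tuple $p$ of the block satisfies
$$\sum_{i<m}\ell_\tau(p_i)=h\Big(\beta+\frac\beta m\Big)-h(\beta)-(m-2)\,h\Big(-\frac\beta m\Big)\ge\frac{\beta^2}m-\frac{3\beta^2}{4m}\ge m\epsilon .$$
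The left side is linear in $p$, which proves (b).

*Case 2: SOC cuts.* Let $\beta_0=\gamma$ and $\beta_s=\beta_{s-1}^2/40$. For $i=1,\dots,m-1$, keep cone $i$ active for the steps $s=1,\dots,S$. At step $s$, place cone $i$ at $q(\tau+\beta_s,\beta_s^2)$. Place the cones before it at $q(\tau,0)$ and the cones after it at $q(0,0)$.

Every earlier center of cone $i$ is at distance at least $\beta_{s-1}/2$ from its position. Since $H(\pm\beta_{s-1}/2)\ge\beta_{s-1}^4/1600=\beta_s^2$, condition (a) holds.

Put $\delta=\epsilon^{1/m}$, which is at most $1/2$ because $S\ge1$. We have $\beta_s=40(\gamma/40)^{2^s}$ and $\gamma/40\ge2^{-t-8}$, so the choice of $S$ gives $\beta_s^2\ge1600\delta$. The value of $\ell_\tau$ is zero at the cones before $i$, at least $\beta_s^2/4$ at cone $i$, and at least $-1/2$ at the cones after $i$. Hence
$$\sum_{l<m}\delta^{l-1}\ell_\tau(p_l)\ge\delta^{i-1}\Big(\frac{\beta_s^2}4-\delta\Big)\ge399\,\delta^i>2\epsilon\ge\epsilon\sum_{l<m}\delta^{l-1}.$$
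This proves (b). ∎

**Corollary 2.** *If $m$ is unrestricted and $\epsilon$ is small, both methods can have $R(\epsilon)=\Omega(2^t/\sqrt\epsilon)$ with gradient cuts and $R(\epsilon)=\Omega(2^t\log(1/\epsilon))$ with SOC cuts.*

*Proof.* Take the list above for $t=0$, with $m=\lfloor1/(32\sqrt\epsilon)\rfloor$ or $m=\lfloor\log_2(1/\epsilon)/32\rfloor$, respectively. Then $S\ge1$. Concatenate $2^t$ copies that act on disjoint groups of cones and carry distinct labels. Place the cones outside the current group at $q(0,0)$, whose position is an initial center. Lemma 4 applies to this list. ∎

### 5.3 Cutting Only the Most Violated Cone

The classical rule of [2, 4] adds one cut per round, for the most violated constraint. Theorem 1 fails for this rule.

**Theorem 5.** *Let $\epsilon=4^{-m}/3$. There is a feasible continuous instance with $m$ cones and $O(m)$ variables and linear constraints, on which adding a gradient cut only to the most violated cone gives $R(\epsilon)\ge2^{m-1}$. The basic method has $R(\epsilon)=O(m^2)$ on this instance.*

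*Proof.* Let $\lambda\in[0,1]^m$ and $r_1=1$. For $i<m$, impose
$$r_{i+1}=r_i+(e^{2^{-i}}-1)p_i,\qquad0\le p_i\le3\lambda_i,\qquad0\le r_i-p_i\le3(1-\lambda_i).$$
These constraints imply $1\le r_i\le e$. They always allow $p_i=\lambda_ir_i$, and they force it when $\lambda_i$ is binary. With $\epsilon_i=(2+i/m)\epsilon$, put
$$y_i=\Big(r_i,\ 1,\ \sum_{j<i}2^{-j}\lambda_j+\epsilon_i(1-\lambda_i)\Big).$$

If the prefix $(\lambda_1,\dots,\lambda_{i-1})$ is binary, then $u_i=\sum_{j<i}2^{-j}\lambda_j$ and $\nu_i=\epsilon_i(1-\lambda_i)$. A cut generated there forces $\lambda_i=1$ for this prefix. It imposes nothing for the other binary prefixes, since $h(\pm2^{1-m})\ge4\epsilon>\epsilon_i$.

First let the master problem minimize $\lambda$ lexicographically. A binary prefix that satisfies its own cuts can be completed by ones. Choosing the coordinates in order therefore shows that the solution is the smallest binary vector not yet cut off.

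At this vector, the most violated cone is the last $i$ with $\lambda_i=0$. Its cut removes the binary vectors that begin with $(\lambda_1,\dots,\lambda_{i-1},0)$, and the current vector is the largest of them. So the method counts through all $2^m$ binary vectors in order.

Only finitely many polytopes occur in this run. For a sufficiently small $\theta\in(0,1/3)$, the linear objective $\sum_i\theta^i\lambda_i$ thus has the same unique solutions. The first $2^{m-1}$ of them have $\lambda_1=0$ and value below $\theta/2$. On the other hand, $\nu_1\le\epsilon$ forces $\lambda_1\ge1/2$, so $\mathrm{OPT}(\epsilon)\ge\theta/2$. The last claim follows from Theorem 1. ∎

## 6 Gradient Cuts for Other Univariate Functions

In this section, we show that the logarithmic bound needs no curvature assumption. Replace constraint $i$ by
$$\nu_i:=y_{i3}/y_{i2}-f_i(y_{i1}/y_{i2})\le0,$$
with $y_{i2}>0$ on $P$. Suppose that $f_i$ is concave and differentiable, with $|f_i'|\le L$, on an interval of length $D$ that contains all the ratios $y_{i1}/y_{i2}$. The basic method adds the tangent inequality at the current ratio to each violated constraint. This covers separable convex objectives, as well as three-dimensional power and rotated Lorentz cones on such domains.

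**Theorem 6.** *In this setting, $R(\epsilon)\le2^{t+1}m\,\big(2+\log_2(1+2LD/\epsilon)\big)$.*

*Proof.* The proof of Lemma 2 uses only convexity and linearization. As in Theorem 1, any finite set of deficient rounds therefore admits at most $2^tm$ tangents with the following property. Each of these rounds has $y_{i3}/y_{i2}>T(r)+\epsilon$ for one of the tangents $T$, where $T$ belongs to $f_i$ and $r=y_{i1}/y_{i2}$.

Fix $T$ and put $\phi=T+\epsilon-f_i$. This function is convex, with $\epsilon\le\phi\le\epsilon+2LD$ and $|\phi'|\le2L$. Split the rounds belonging to $T$ into two classes, according to whether $\phi'(r)\ge0$.

Let $r_0$ be an earlier and $r_1$ a later ratio in one class. The cut at $r_0$ gives $\phi(r_0)+\phi'(r_0)(r_1-r_0)<0$. So the step from $r_0$ to $r_1$ is a descent step for $\phi$, and
$$|\phi'(r_0)|\,|r_1-r_0|>\phi(r_0)\ge\phi(r_1)+|\phi'(r_1)|\,|r_1-r_0| ,$$
where the second inequality is convexity. It follows that
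$$\frac{\phi(r_1)}{\phi(r_0)}+\frac{|\phi'(r_1)|}{|\phi'(r_0)|}\le1 .$$
As in [22], the product $\phi|\phi'|$ therefore falls by a factor of at least four. It is initially at most $2L(\epsilon+2LD)$, and it exceeds $\epsilon^2/D$ in every round of the class except possibly the last. A class of $k\ge2$ rounds thus satisfies $4^{k-2}\le(1+2LD/\epsilon)^2$. ∎

## 7 Conclusion

This paper determines the worst-case number of rounds of the cutting plane method for MIECPs on a fixed range $M$. If every violated cone is cut, gradient cuts give a logarithmic dependence on $1/\epsilon$, and scaled SOC cuts give a doubly logarithmic one. The dependence on the number of cones is linear, and the full method removes it. The results count exactly solved master problems and do not bound the cost of solving them. We have not run numerical experiments, so it remains to be seen when the saving in rounds outweighs the higher cost of a conic master problem.

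## References

1. Q. Ye, W. Xie. Second-order conic and polyhedral approximations of the exponential cone: application to mixed-integer exponential conic programs. arXiv:2106.09123.
2. J. E. Kelley. The cutting-plane method for solving convex programs. *J. SIAM* 8, 1960.
3. E. W. Cheney, A. A. Goldstein. Newton's method for convex programming and Tchebycheff approximation. *Numer. Math.* 1, 1959.
4. T. Westerlund, F. Pettersson. An extended cutting plane method for solving convex MINLP problems. *Comput. Chem. Eng.* 19, 1995.
5. Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
6. P. Wolfe. Convergence theory in nonlinear programming. In *Integer and Nonlinear Programming*, North-Holland, 1970.
7. D. Dadush, C. Hojny, S. Huiberts, S. Weltge. A simple method for convex optimization in the oracle model. arXiv:2011.08557.
8. Y. Drori, M. Teboulle. An optimal variant of Kelley's cutting-plane method. arXiv:1409.2636.
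9. D. S. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM* 37, 1990.
10. A. Basu, T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.* 27, 2017.
11. M. Tawarmalani, N. V. Sahinidis. A polyhedral branch-and-cut approach to global optimization. *Math. Program.* 103, 2005.
12. M. Lubin, E. Yamangil, R. Bent, J. P. Vielma. Polyhedral approximation in mixed-integer convex optimization. arXiv:1607.03566.
13. C. Coey, M. Lubin, J. P. Vielma. Outer approximation with conic certificates for mixed-integer convex problems. arXiv:1808.05290.
14. H. Fawzi, J. Saunderson, P. A. Parrilo. Semidefinite approximations of the matrix logarithm. arXiv:1705.00812.
15. F. Topsøe. Some bounds for the logarithmic function. *RGMIA Res. Rep. Coll.* 7, 2004.
16. P. Brown, H. Fawzi, O. Fawzi. Device-independent lower bounds on the conditional von Neumann entropy. *Quantum* 8, 2024.
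17. S. P. Karimireddy, S. U. Stich, M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.
18. J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.* 3, 1973.
19. M. Baes, T. Oertel, R. Weismantel. Duality for mixed-integer convex minimization. *Math. Program.* 158, 2016.
20. G. Even, S. Smorodinsky. Hitting sets online and unique-max coloring. *Discrete Appl. Math.* 178, 2014.
21. C. Daskalakis, I. Diakonikolas, M. Yannakakis. How good is the chord algorithm? *SIAM J. Comput.* 45, 2016.
22. T. Radzik. Newton's method for fractional combinatorial optimization. *Proc. FOCS*, 1992.
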